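# Designing Communication for Single-Select Submodular Games: A Tight 3/4 Guarantee for Acyclic Networks in Large Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collins, Hill and Brown showed that removing communication links can make the optimum the only equilibrium of a single-select set cover game. We ask how much this tool can achieve when every resource has an arbitrary monotone submodular welfare function. Agents keep their marginal contribution utilities, and each has distinct stand-alone values for its resources. Our main result is that, for large teams, the best Price of Anarchy that acyclic networks can guarantee is asymptotically exactly 3/4. A team of $n$ agents counts as large if, for example, it splits into $o(n)$ classes of nearly interchangeable agents and each agent is worth an $O(1/n)$ fraction of the optimum. The number of resources is unrestricted. For teams of any size and composition, an acyclic network guarantees $2-\sqrt2\approx0.586$, and no choice of network can guarantee more than 3/4. Finally, with fixed numbers of agent types and resources, no payoff ties and a bounded crowding condition, networks with cycles bring the pure Price of Anarchy of large teams to 1.

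## I. Introduction

A planner who deploys a team of autonomous agents may be unable to reprogram them, but still able to decide who hears from whom. It is therefore natural to ask how much performance can be secured through the communication network alone.

We study this question in single-select *distributed welfare games* [2]. Each agent selects one resource, and each resource produces a monotone submodular function of the set of agents that select it. This covers heterogeneous vehicle-target assignment, and the planner's optimization problem is submodular welfare maximization. Each agent maximizes its marginal contribution, computed from the agents it observes. With full communication, the Price of Anarchy (PoA) is at least 1/2 [3].

One line of work takes the network as given and bounds the damage caused by missing links. This has been done for sequential greedy decisions [5], [6] and for equilibria under designed utilities [7].

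A second line studies the order of sequential decisions when every agent sees all of its predecessors. Any order guarantees 1/2 [4], and a random order does better [8]. To our knowledge the best published constant is 0.5096 [9], or 0.5119 for second-order supermodular valuations [10]. Caragiannis and Rathi [11] study the *best* order, and show that it attains the optimum for matchings and arborescences.

A third line withholds information on purpose. Bilò et al. [12] showed that this helps in multicast cost sharing. The closest work to ours is that of Collins, Hill and Brown [1]. In their games a resource yields a fixed value once it is covered. Under two nondegeneracy assumptions, they construct an acyclic network whose unique equilibrium is optimal.

Their construction lets agents act in decreasing order of resource value, which works because all agents rank the resources in the same way. With heterogeneous agents, every agent may prefer some other resource to its optimal one. The first agent to act then goes to the wrong place, and the planner must choose which agents to misallocate so that the others can be steered correctly. We quantify the cost of doing so. Assuming distinct stand-alone values throughout, we prove the following.

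1. In large teams, acyclic networks guarantee a PoA of $3/4-o(1)$ (Theorem III.2), and the constant 3/4 is tight (Theorem VI.1). Hiding predecessors is essential: choosing only the order cannot guarantee more than $1-1/e$.
2. In every game, some acyclic network has PoA at least $2-\sqrt2$ (Theorem IV.1). This improves on the 0.5096 implied by [9]. A three-agent game rules out any guarantee above 3/4, even with cycles (Proposition VI.2).
3. In large teams with fixed numbers of types and resources, no ties and bounded crowding, networks with cycles achieve a pure PoA of $1-o(1)$ (Theorem V.1).

We do not determine the exact constant in item 2.

## II. Model

There are agents $N=\{1,\dots,n\}$ and a set $R$ of $m$ resources. Agent $i$ selects one resource $a_i$ from a nonempty set $A_i\subseteq R$. Each resource has a monotone submodular function $W_r:2^N\to\mathbb R_{\ge0}$ with $W_r(\emptyset)=0$. We write $W_r(B\mid S)=W_r(B\cup S)-W_r(S)$ and omit braces around singletons. The welfare of a profile $a$ is
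$$W(a)=\sum_{r\in R}W_r(S_r(a)),\qquad S_r(a)=\{i:a_i=r\}.$$
Let $\mathrm{OPT}=\max_aW(a)>0$. We call $W_r(i)$ a *stand-alone value*, and let $w$ be the largest one over all $i$ and $r\in A_i$. The games of [1] are the case where $W_r(S)=v_r$ for every nonempty $S$.

A communication network $\mathcal N$ specifies the set $\mathcal N_i\subseteq N\setminus\{i\}$ of other agents that $i$ observes. The utility of $i$ is
$$U_i(a)=W_{a_i}\big(i\mid S_{a_i}(a)\cap\mathcal N_i\big).$$
Throughout, an equilibrium is a pure Nash equilibrium. We define $\mathrm{PoA}(\mathcal N)$ as the smallest equilibrium welfare divided by OPT, and as 0 if there is no equilibrium. As in [1], the planner knows the game and chooses only $\mathcal N$.

All of our games satisfy the analogue of the distinct resources assumption of [1].

- **Assumption A1** (*distinct values*): For each agent $i$, the values $W_r(i)$, $r\in A_i$, are pairwise distinct.

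**Definition 1 (Classes).** A partition of $N$ into $K$ nonempty classes has *spread* $\eta$ if any two agents $i,j$ in one class satisfy $A_i=A_j$ and
$$|W_r(i\mid S)-W_r(j\mid S)|\le\eta\quad\text{for all } r\in A_i,\ S\subseteq N\setminus\{i,j\}.$$
Classes of spread 0 are called *types*. A sequence of games has *large teams* if classes can be chosen with $(w\sqrt{Kn}+n\eta)/\mathrm{OPT}\to0$.

The last condition holds when $\mathrm{OPT}=\Omega(nw)$, $K=o(n)$ and $\eta=o(w)$. It allows each resource to be served by only a few agents. It also allows all agents to differ. For instance, suppose that they share an action set and that their marginal values are $O(w)$-Lipschitz in a parameter in $[0,1]^d$, with $d$ fixed. A grid on the parameter space then gives $K=o(n)$ and $\eta=o(w)$.

## III. Computing an Acyclic Network for a Large Team

We build a profile by *placing* agents one at a time. Let $S_r$ denote the agents placed at $r$ so far, and let $W(S)=\sum_rW_r(S_r)$.

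**Definition 2 (Admissible Placement).** Placing $i$ at $r\in A_i$ is *admissible* if
$$W_r(i)>W_{r'}(i\mid S_{r'})\quad\text{for all }r'\in A_i\setminus\{r\}.$$
The *greedy* placement of $i$ maximizes $W_r(i\mid S_r)$ over $r\in A_i$, with ties broken toward the larger stand-alone value.

The left side is a stand-alone value because the planner can hide from $i$ everyone who shares its resource. By submodularity, an admissible placement stays admissible as other agents are placed. The next lemma adapts the link rule of [1].

**Lemma III.1.** *Under A1, greedy placements are admissible. Suppose that a profile $a$ is built by admissible placements, and let*
$$\mathcal N_i=\{j: j\text{ is placed before }i\text{ and }a_j\in A_i\setminus\{a_i\}\}.\tag{1}$$
*Then $\mathcal N$ is acyclic, and $a$ is its unique equilibrium. This equilibrium is strict, and one round of best responses in placement order reaches it from any profile.*

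All proofs are collected in the appendix. We now state the main result.

**Theorem III.2.** *Let a game satisfy A1 and have $K$ classes of spread $\eta$. For every profile $o$, Algorithm 1 returns an acyclic network whose unique equilibrium $a$ satisfies*
$$W(a)\ \ge\ \tfrac34W(o)-\tfrac74\big(w\sqrt{Kn}+n\eta\big).$$
*In particular, games with large teams have acyclic networks with $\mathrm{PoA}\ge3/4-o(1)$.*

The algorithm tracks how much of $W(o)$ can still be collected. Let $O_r=S_r(o)$, and define the *share* of agent $i$ as
$$s_i=W_{o_i}\big(i\mid\{j\in O_{o_i}:j<i\}\big).$$
Then $\sum_is_i=W(o)$ and $s_i\le W_{o_i}(i)$.

A set $P$ of agents holds *credits* $x_i\ge0$, and we write $x(B)=\sum_{i\in B}x_i$. The credits are *valid* if
$$x(B)\le W_r(B\mid S_r)\quad\text{for all }r\text{ and }B\subseteq P\cap O_r.\tag{2}$$
By submodularity, any credits $x\le s$ are valid before the first placement. To *trim* is to lower the credits by the least total amount that restores (2).

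**Lemma III.3.** *Suppose that $x(B)\le W_r(B\mid S_r)+\Delta$ for all $B\subseteq P\cap O_r$. Then trimming lowers the credits in $O_r$ by at most $\Delta$ in total. In particular, if the credits are valid and a placement at $r$ gains welfare $\gamma$, then trimming affects only $O_r$ and removes at most $\gamma$.*

> **Algorithm 1: Compute an Acyclic Network**
>
> **Data:** A game satisfying A1, $K$ classes of spread $\eta$, and a profile $o$.
>
> 1. Let $L=\lceil\sqrt{n/K}\rceil$, and round $s_i-\eta$ down to a multiple $u_i$ of $w/L$. Set aside the agents with $u_i\le0$.
> 2. Group the other agents into *cells* $c$ with a common class and a common value $u_i=u_c$. Declare all cells open and set $x_i=u_i$. Every member of an open cell holds credit, whether placed or not. Let $V_c$ denote the unplaced members of $c$.
> 3. While some cell is open, choose an open cell $c$ maximizing
> $$z_c=\frac12\left(\frac{|V_c|}{|c|}+1-\frac{x(c)}{u_c|c|}\right).$$
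>    - (a) If $W_r(i\mid S_r)\ge u_c$ for some $i\in V_c$ and $r\in A_i$, place $i$ greedily and trim.
>    - (b) Otherwise, let $F$ be the $|V_c|$ members of $c$ with the largest credits. Take a bijection $\pi:V_c\to F$ that fixes each agent in $V_c\cap F$. Place each $i\in V_c$ at $o_{\pi(i)}$, close $c$, and trim.
> 4. Place the set-aside agents greedily and return the network (1).

The constant 3/4 has a simple explanation. An agent placed in step (a) earns at least its rounded share, but may destroy as much credit as it earns. The priority $z_c$ favors cells whose credit is being destroyed. Roughly, a cell that has lost a fraction $t$ of its credit has also had a fraction $t$ of its members placed greedily. Only the remaining fraction $1-t$ suffers the loss, and $t(1-t)\le1/4$. Moving the agents whose places are being taken is in the spirit of top trading cycles [15]. The analysis uses a quadratic potential, as in max-weight scheduling [16].

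Trimming reduces to submodular minimization [14]. The algorithm therefore runs in polynomial time, given the classes, value oracles and $o$. Finding an optimal $o$ is hard in general, which is why the theorem is stated for every reference profile.

## IV. Computing a Network for an Arbitrary Team

Step (b) lets one agent take over the assignment of another, which is useless if no two agents are alike. A different argument gives a guarantee with no classes and no error term.

**Theorem IV.1.** *Let a game satisfy A1. For every profile $o$, there is an acyclic network whose unique equilibrium $a$ satisfies*
$$W(a)\ge(2-\sqrt2)\,W(o).$$
*The network can be computed in polynomial time from $o$ and value oracles.*

The danger here is that one placement at $r$ destroys the credit of many agents in $O_r$ at once. The remedy comes from the single-select structure: whether those agents can be steered to $r$ depends only on the *other* resources. The planner can therefore determine their behavior in advance. If many of them would earn their shares elsewhere, the harmful placement is affordable. Otherwise, it pays to place them first.

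## V. Computing a Network with Cycles

We next show that, in large teams, the barrier at 3/4 comes from acyclicity. We use two further assumptions on a game with $K$ types.

- **Assumption A2** (*no ties*): $W_r(i\mid S)\ne W_{r'}(i\mid T)$ for every agent $i$, distinct $r,r'\in A_i$, and $S,T\subseteq N\setminus\{i\}$.
- **Assumption A3** (*bounded crowding*): There are $\delta>0$ and an integer $\kappa\ge1$ with the following property. For distinct agents $i,j$, every $r\in A_i\cap A_j$ and every $S\subseteq N\setminus\{i,j\}$, the drop $W_r(i\mid S)-W_r(i\mid S\cup j)$ is at most $\kappa\delta$. It is at least $\delta$ if $i$ and $j$ have the same type.

Assumption A2 implies A1, and it holds after a generic additive perturbation for each type and resource.

**Theorem V.1.** *There is a constant $D=D(K,m,\kappa)$ such that every game with $K$ types and $m$ resources that satisfies A2 and A3 has a network with at least one equilibrium and*
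$$\mathrm{PoA}\ge1-Dw/\mathrm{OPT}.$$

The network leaves most of the team only boundedly many equilibrium profiles. Each bad profile is then eliminated by a few reserved agents, three of whom observe each other in a directed cycle.

Eliminating equilibria through a subgame that has none is a familiar device in implementation theory [17], and it has familiar limitations [18]. The theorem concerns pure equilibria only and says nothing about learning dynamics. Our constant $D$ is exponential in $Km$.

## VI. Examples

The following examples show that Theorem III.2 is tight and that simpler network designs fall short of it.

**Theorem VI.1.** *Fix $\varepsilon>0$. Each statement below holds for some sequence of games satisfying A1, with fixed numbers of types and resources, $w\le2$, $\mathrm{OPT}\ge n$ and $n\to\infty$.*

1. *Every acyclic network has $\mathrm{PoA}\le3/4+\varepsilon$. These games also satisfy A2 and A3 with a fixed $\kappa$.*
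2. *For every order of the agents, the network in which each agent observes exactly its predecessors has $\mathrm{PoA}\le1-1/e+\varepsilon$.*
3. *Full communication has $\mathrm{PoA}\le1/2+\varepsilon$.*

Together with [3], this gives the following worst-case guarantees for large teams.

| Networks available to the planner | Asymptotic guarantee |
|---|---|
| Full communication | exactly $1/2$ |
| Best order, all predecessors observed | at most $1-1/e$ |
| Best acyclic network | exactly $3/4$ |
| Best network, under A2 and A3 with $K,m,\kappa$ fixed | $1$ |

In small teams, cycles need not overcome the barrier.

**Proposition VI.2.** *For every $\varepsilon>0$, there is a game satisfying A1, with three agents and two resources, in which every network has $\mathrm{PoA}\le3/4+\varepsilon$.*

## VII. Conclusion

For single-select submodular games with distinct stand-alone values, acyclic network design guarantees asymptotically 3/4 of the optimum in large teams, and no more. For arbitrary teams, the best guarantee lies between $2-\sqrt2$ and 3/4. Closing this gap remains open. So does the question of how much cycles help when mixed equilibria are also counted.

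## References

[1] B. Collins, C. Hill, and P. N. Brown, "Achieving robust performance using minimal communication in resource allocation games," arXiv:2609.26670, 2026.

[2] J. R. Marden and A. Wierman, "Distributed welfare games," *Operations Research*, vol. 61, 2013.

[3] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," in *Proc. FOCS*, 2002.

[4] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Mathematical Programming Study*, vol. 8, 1978.

[5] B. Gharesifard and S. L. Smith, "Distributed submodular maximization with limited information," *IEEE Trans. Control of Network Systems*, vol. 5, 2018.

[6] D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden, "The impact of information in distributed submodular maximization," *IEEE Trans. Control of Network Systems*, vol. 6, 2019.

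[7] V. Singh and P. N. Brown, "Deriving the pure price of anarchy for networked resource allocation games," arXiv:2609.12077, 2026.

[8] N. Korula, V. Mirrokni, and M. Zadimoghaddam, "Online submodular welfare maximization: Greedy beats 1/2 in random order," *SIAM J. Computing*, vol. 47, 2018.

[9] N. Buchbinder, M. Feldman, Y. Filmus, and M. Garg, "Online submodular maximization: Beating 1/2 made simple," *Mathematical Programming*, vol. 183, 2020.

[10] X. Bei, Z. G. Tang, and W. Wu, "Beating one half for online bipartite matching with reusable resources," arXiv:2610.01993, 2026, Appendix C.

[11] I. Caragiannis and N. Rathi, "Optimizing over serial dictatorships," arXiv:2202.08097, 2022.

[12] V. Bilò, A. Fanelli, M. Flammini, and L. Moscardelli, "When ignorance helps: Graphical multicast cost sharing games," *Theoretical Computer Science*, vol. 411, 2010.

[13] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

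[14] M. Grötschel, L. Lovász, and A. Schrijver, "The ellipsoid method and its consequences in combinatorial optimization," *Combinatorica*, vol. 1, 1981.

[15] L. Shapley and H. Scarf, "On cores and indivisibility," *J. Mathematical Economics*, vol. 1, 1974.

[16] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[17] E. Maskin, "Nash equilibrium and welfare optimality," *Review of Economic Studies*, vol. 66, 1999.

[18] M. O. Jackson, "Implementation in undominated strategies: A look at bounded mechanisms," *Review of Economic Studies*, vol. 59, 1992.

## Appendix: Proofs

### Proof of Lemma III.1

Let $r$ be the greedy resource of $i$, and suppose that $W_{r'}(i\mid S_{r'})\ge W_r(i)$ for some $r'\in A_i\setminus\{r\}$. Since $W_r(i)\ge W_r(i\mid S_r)$, the resource $r'$ also maximizes the marginal value. Moreover $W_{r'}(i)\ge W_r(i)$, and A1 makes this strict. This contradicts the tie-breaking rule.

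Now suppose that the agents placed before $i$ follow $a$. Under (1), agent $i$ receives $W_{a_i}(i)$ at $a_i$. At any other $r'\in A_i$ it receives $W_{r'}(i\mid S_{r'})$, where $S$ is the state when $i$ was placed. By admissibility, $a_i$ is its unique best response, whatever the later agents do. Induction along the placement order gives the remaining claims. ∎

### Proof of Lemma III.3

We use Edmonds' polymatroid rank formula [13]. If $h$ is normalized, monotone and submodular on $E$, and $x\ge0$, then
$$\max\{y(E):0\le y\le x,\ y(B)\le h(B)\ \forall B\subseteq E\}=\min_{B\subseteq E}\{h(B)+x(E\setminus B)\}.$$
Take $E=P\cap O_r$ and $h=W_r(\cdot\mid S_r)$. The right side is then at least $x(E)-\Delta$.

For the last claim, monotonicity implies that a placement at $r$ with gain $\gamma$ lowers each $W_r(B\mid S_r)$ by at most $\gamma$. The constraints of the other resources do not change. ∎

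### Proof of Theorem III.2

Each iteration places an agent or closes a cell, so the algorithm terminates.

*Admissibility.* In step (b), every marginal value $W_r(i\mid S_r)$ with $i\in V_c$ and $r\in A_i$ is below $u_c$. For $j=\pi(i)$ we have
$$W_{o_j}(i)\ge W_{o_j}(j)-\eta\ge s_j-\eta\ge u_c.$$
These placements are therefore admissible. All other placements are greedy, so Lemma III.1 applies.

*The potential.* For an open cell, put
$$M_c=u_c|c|,\qquad Y_c=u_c|V_c|+M_c-x(c).$$
Then $z_c=Y_c/(2M_c)\in[0,1]$. Define
$$\Psi_c=u_c|V_c|-\frac{Y_c^2}{4M_c},\qquad \Phi=W(S)+\sum_{c\text{ open}}\Psi_c.$$
There are at most $KL$ cells. Initially $Y_c=M_c$, so
$$\Phi=\tfrac34\sum_cM_c\ge\tfrac34\big(W(o)-n\eta-nw/L\big).\tag{3}$$
When the loop ends, $\Phi=W(S)\le W(a)$. It remains to bound the total decrease of $\Phi$.

*Step (a).* Let the placement gain $\gamma$, so that $u_c\le\gamma\le w$. Let trimming remove $d_e$ from the open cell $e$. Lemma III.3 gives $\sum_ed_e\le\gamma$. The quantity $Y_c$ changes by $d_c-u_c$, and each other $Y_e$ changes by $d_e$. Since $(d_c-u_c)^2\le d_c^2+u_c^2$,
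$$\Delta\Phi\ \ge\ \gamma-u_c+z_cu_c-\sum_ez_ed_e-\frac{u_c^2}{4M_c}-\sum_e\frac{d_e^2}{4M_e}.$$
Because $z_c$ is maximal, the first four terms sum to at least $(1-z_c)(\gamma-u_c)\ge0$.

Now sum the last two terms over the whole run. Cell $c$ is chosen in step (a) at most $|c|$ times, which costs at most $u_c/4\le w/4$. Cell $e$ loses at most $M_e$ credit overall, and at most $w$ in each step (a). Its terms $d_e^2/(4M_e)$ thus sum to at most $w/4$. Hence all steps (a) together lower $\Phi$ by at most $KLw/2$.

*Step (b).* Let $I_r$ be the agents placed at $r$ in this step, let $\gamma_r$ be their total gain, and let $F_r=\pi(I_r)=F\cap O_r$. Write $S_r$ for the state before the step. Let $B\subseteq O_r$ consist of members of other open cells.

In the set $S_r\cup B\cup F_r$, replace $\pi(i)$ by $i$, one at a time, for each $i\in I_r$ with $\pi(i)\ne i$. Such an $i$ lies outside $S_r\cup B\cup F$. If $\pi(i)\in S_r$, keep it and simply add $i$. Each replacement loses at most $\eta$, so (2) gives
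$$W_r(B\cup I_r\mid S_r)\ge x(B)+x(F_r)-\eta|I_r|.$$
Subtracting $\gamma_r$ shows that Lemma III.3 applies after the step with $\Delta=\gamma_r-x(F_r)+\eta|I_r|$.

Removing one unit of credit from a cell $e$ lowers $\Psi_e$ by at most one unit, since $z_e\le1$ throughout. Therefore
$$\Delta\Phi\ge x(F)-\eta|V_c|-\Psi_c.$$
Put $\alpha=u_c|V_c|$ and $d=M_c-x(c)$. The choice of $F$ gives
$$x(F)\ge\frac{|V_c|}{|c|}\,x(c)=\alpha-\frac{\alpha d}{M_c}\ge\alpha-\frac{(\alpha+d)^2}{4M_c}=\Psi_c.$$
Hence all steps (b) together lower $\Phi$ by at most $n\eta$.

Combining these bounds with (3),
$$W(a)\ge\tfrac34W(o)-\tfrac74n\eta-\frac{3nw}{4L}-\frac{KLw}2.$$
The theorem follows because $\sqrt{n/K}\le L\le2\sqrt{n/K}$. ∎

### Proof of Theorem IV.1

Let $\beta=1/\sqrt2$ and $\varphi(t)=t/(1+\beta t)$ on $[0,1]$. Then $\varphi(1)=2-\sqrt2$, and
$$\varphi(t)-\varphi(t')=\frac{t-t'}{(1+\beta t)(1+\beta t')},\qquad t-\varphi(t)=\beta t\varphi(t).\tag{4}$$

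*Two inequalities.* Fix $\tau\in[0,1]$. Put $f=\varphi(\tau)$ and $\sigma=1/(1+\beta\tau)=1-\beta f$. We claim that, for $\tau\le t\le1$ and $0\le t'\le t$,
$$(1-f)(t-t')+\max\{\varphi(t'),\beta f\}\ge\varphi(t),\tag{5}$$
$$(1-f)(t-\varphi(t))\ge f(\varphi(t)-\beta f).\tag{6}$$

Let $\mu=1-(1-\beta)\tau$, so that $1-f=\sigma\mu$. We have
$$\mu\Big(1+\frac{\beta\tau}{1+\beta}\Big)\ge1,\tag{7}$$
because the left side is concave in $\tau$ and equals 1 at $\tau=0$ and $\tau=1$. In particular $\mu\ge\sigma$, so $1-f\ge\sigma^2=\varphi'(\tau)$. Thus $(1-f)t-\varphi(t)$ is nondecreasing on $[\tau,1]$. This proves (5) when $t'\ge\tau$, and reduces the case $t'<\tau$ to $t=\tau$. Two subcases remain.

- If $t'\ge\tau/(1+\beta)$, then (4) and (7) give $f-\varphi(t')\le\sigma\mu(\tau-t')$.
- Otherwise, (7) gives $\sigma\mu(\tau-t')\ge\sigma\mu\beta\tau/(1+\beta)\ge\sigma(1-\mu)=(1-\beta)f$.

This proves (5).

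For (6), maximizing over $f$ shows that the right side is at most $\varphi(t)^2/(4\beta)=\beta\varphi(t)^2/2$. Since $f\le\varphi(t)$, the left side is at least
$$(1-\varphi(t))\beta t\varphi(t)=\beta\varphi(t)^2\big(1-(1-\beta)t\big)\ge\beta^2\varphi(t)^2.$$
As $\beta>1/2$, inequality (6) follows.

*The potential.* Let the credit holders $P$ be the unplaced agents with $s_i>0$. Start from $x_i=s_i$, write $t_i=x_i/s_i$, and define
$$\Phi=W(S)+\sum_{i\in P}s_i\varphi(t_i).$$
Initially $\Phi=(2-\sqrt2)W(o)$. We show that if $P\ne\emptyset$, then some nonempty sequence of admissible placements of agents in $P$, with trimming, does not decrease $\Phi$. Repeating this, and then placing the agents with $s_i=0$ greedily, proves the bound.

Choose $i\in P$ with the smallest $t_i$, and set $\tau=t_i$. We use two accounting rules.

- **(H)** Suppose that a set $H\subseteq P\cap O_r$ is placed at $r$ and gains $\gamma$. By (2) and Lemma III.3, trimming the remaining holders removes at most $\gamma-x(H)$. Since $\varphi$ is 1-Lipschitz, the gain minus the trimming cost in $\Phi$ is at least $x(H)$.
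- **(G)** Suppose that $o_j$ is not admissible for $j$. Then the greedy resource of $j$ differs from $o_j$, and the gain is at least $W_{o_j}(j)\ge s_j$. By (4), removing a total credit $d$ from agents whose ratios start at or above $\tau$ costs at most $\sigma d$ in $\Phi$. So a sequence of such placements that trims only those agents has a net gain of at least $(1-\sigma)\sum_js_j=\beta f\sum_js_j$.

If $o_i$ is admissible for $i$, place it there. Rule (H) gives $\Delta\Phi\ge s_i(t_i-\varphi(t_i))\ge0$.

Otherwise, let $r\ne o_i$ be the greedy resource of $i$, with gain $\gamma\ge s_i$. Let $T=P\cap O_r$. Placing $i$ and trimming would lower $t_j$ to some $t'_j$ for each $j\in T$, where $\sum_{j\in T}s_j(t_j-t_j')\le\gamma$. Hence
$$\gamma-s_if\ge(1-f)\gamma\ge(1-f)\sum_{j\in T}s_j(t_j-t'_j).\tag{8}$$
Let $J=\{j\in T:\varphi(t'_j)<\beta f\}$. For $j\in J$ we have $t_j\ge\tau>0$, and we define
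$$y_j=\max\Big\{0,\ \frac{f(t_j-t'_j)}{t_j-\varphi(t_j)}-1\Big\}.$$
List $J$ as $j_1,\dots,j_k$ in nonincreasing order of $y_j$.

To *process* a prefix of this list, go through it in order. If $r$ is admissible for $j$, say that $j$ *stays*. Otherwise $j$ *leaves* and is placed greedily. At the end, place all staying agents at $r$.

The admissibility of $r$ depends only on the other resources. So does the greedy choice when $r$ is inadmissible. Therefore each agent stays or leaves regardless of whether $i$ has been placed at $r$. Leaving agents cause trimming only outside $O_r$, where all ratios start at or above $\tau$.

We compare $k+1$ options. Option 0 places $i$ at $r$ and processes all of $J$. For $1\le\ell\le k$, option $\ell$ processes $j_1,\dots,j_\ell$ without placing $i$. By (H), (G) and (8), the resulting changes in $\Phi$ satisfy
$$\Delta_0\ge\sum_{j\in T}s_jb_j,\qquad\Delta_\ell\ge\sum_{h\le\ell}s_{j_h}e_{j_h},$$
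where
$$b_j=(1-f)(t_j-t'_j)-\varphi(t_j)+\begin{cases}\varphi(t'_j)&j\notin J,\\ t'_j&j\text{ stays},\\ \beta f&j\text{ leaves},\end{cases}
\qquad e_j=\begin{cases}t_j-\varphi(t_j)&j\text{ stays},\\ \beta f-\varphi(t_j)&j\text{ leaves}.\end{cases}$$
We check each kind of agent.

- If $j\notin J$, then $b_j\ge0$ by (5).
- If $j$ stays, then $b_j+y_je_j=(1+y_j)(t_j-\varphi(t_j))-f(t_j-t'_j)\ge0$ by the definition of $y_j$.
- If $j$ leaves, then $b_j+y_je_j=(1-f)(t_j-t'_j)-(1+y_j)(\varphi(t_j)-\beta f)$. This is nonnegative by (5) if $y_j=0$, and by (6) if $y_j>0$.

With $y_{j_{k+1}}=0$, summation by parts gives
$$\Delta_0+\sum_{\ell=1}^k(y_{j_\ell}-y_{j_{\ell+1}})\Delta_\ell\ge0.$$
The coefficients are nonnegative, so at least one option does not decrease $\Phi$. There are at most $n$ rounds with at most $n$ options each, which gives the polynomial running time. ∎

### Proof of Theorem V.1

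Let $\Lambda=m\kappa(\kappa+1)$ and $Q=m^{Km}(\Lambda+3)$. Reserve $Q$ agents of each type, or the whole type if it has fewer. Call the remaining agents the *bulk*. Let $o$ be an optimal profile of the bulk alone, so that $W(o)\ge\mathrm{OPT}-KQw$.

*The bulk network.* Divide the bulk into at most $Km$ *groups* according to type and $o_i$. Each bulk agent observes exactly the bulk agents outside its own group.

Since $o$ is optimal, it is an equilibrium of the bulk under full communication. Hiding an agent's own group only raises its utility at $o_i$. So $o$ is also an equilibrium of this network.

Members of a group face identical utilities, so by A2 they act alike in every equilibrium. The bulk therefore has at most $m^{Km}$ equilibria. Call such an equilibrium $b$ *bad* if $W(b)<W(o)-Km\Lambda w$.

For each bad $b$, we construct a gadget of at most $\Lambda+3$ reserved agents, who observe only the bulk and each other. The gadget will have no equilibrium when the bulk plays $b$, and will have one when the bulk plays $o$. We use disjoint gadgets, and unused reserved agents observe nobody. The whole network then has an equilibrium, and in no equilibrium is the bulk bad. By monotonicity, this proves the theorem with $D=KQ+Km\Lambda$.

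*Chains.* Fix a bad $b$. Let $C=\{i:b_i=o_i\}$ and $C_r=C\cap O_r$. Call the other bulk agents, and their groups, *displaced*.

Take a displaced group $G$, located at $r$ under $b$. A *clone* is a reserved agent of the same type as $G$. For each resource $s$ available to this type, let $p_s(\ell)$ be its marginal value at $s$ given $C_s$ and $\ell$ other clones. By A3,
$$\delta\le p_s(\ell)-p_s(\ell+1)\le\kappa\delta.$$

Form a chain of clones, each observing $C$ and the earlier members of the chain. By A2 their best responses are unique, and they are the same under $b$ and $o$. End the chain as soon as one of the following occurs:

- (i) resource $r$ has $\kappa+1$ chain members, or
- (ii) another resource has $\kappa+1$ chain members while $r$ has none.

Let $t$ be the resource that triggers the stop.

The chain has at most $\Lambda$ members. This is immediate if $r$ receives none. Otherwise, when $r$ receives its first member, every $s\ne r$ has at most $\kappa$ members, so $p_r(0)>p_s(\kappa)$. It follows that
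$$p_r(\kappa)\ge p_r(0)-\kappa^2\delta>p_s(\kappa)-\kappa^2\delta\ge p_s(\kappa+\kappa^2).$$
Thus no resource receives more than $\kappa+\kappa^2$ members before (i) occurs.

Let $n_s$ be the final number of chain members at $s$, and put $\lambda=\max_{s\ne t}p_s(n_s)$. The last member chose $t$, so
$$p_t(\kappa)>\lambda.\tag{9}$$
Call $G$ *exposed* if $W_t(i\mid S_t(b)\setminus i)<\lambda$ for $i\in G$.

In case (ii), $G$ is exposed. Indeed, its members observe all of $S_t(b)$ and strictly prefer $r$, where their utility is at most $p_r(0)\le\lambda$.

*Some displaced group is exposed.* Suppose not. Then every displaced group is in case (i). For each resource $s$, let $Z_s$ contain $\Lambda$ clones of each displaced group in $O_s$. Since $o_i\ne b_i$, every displaced agent $i$ satisfies
$$W_{b_i}(i\mid S_{b_i}(b)\setminus i)\ge\lambda\ge W_{o_i}(i\mid C_{o_i}\cup Z_{o_i}),$$
where $\lambda$ is the threshold of its group. Submodularity now gives
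$$\begin{aligned}W(o)&\le\sum_sW_s(C_s\cup Z_s)+\sum_{i\text{ displaced}}W_{o_i}(i\mid C_{o_i}\cup Z_{o_i})\\&\le Km\Lambda w+\sum_sW_s(C_s)+\sum_{i\text{ displaced}}W_{b_i}(i\mid S_{b_i}(b)\setminus i)\\&\le Km\Lambda w+W(b).\end{aligned}$$
This contradicts the assumption that $b$ is bad.

*The gadget.* Take an exposed group $G$, its chain, and an agent $i\in G$. Starting from $C_t$, add the displaced agents of $S_t(b)\setminus i$ one at a time. The marginal value of $i$ at $t$ starts above $\lambda$ by (9), and it ends below $\lambda$. By A2, no marginal value of $i$ at $t$ equals $\lambda$.

Let $B$ be the longest prefix of added agents for which this value exceeds $\lambda$. By A3, $W_t(i\mid C_t\cup B)<\lambda+\kappa\delta$, and each further clone lowers the value by at least $\delta$. So there is $\ell\in\{0,\dots,\kappa-1\}$ such that the value exceeds $\lambda$ with $\ell$ further clones and is below $\lambda$ with $\ell+1$.

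The gadget consists of the chain and three more clones arranged in a directed cycle. Each of the three observes $C$, $B$, the chain members not at $t$, a fixed set of $\ell$ chain members at $t$, and its predecessor in the cycle.

Suppose that the bulk plays $b$, and consider one of the three. If its predecessor is not at $t$, its utility exceeds $\lambda$ at $t$ and is at most $\lambda$ elsewhere. If its predecessor is at $t$, its utility is below $\lambda$ at $t$ and equals $\lambda$ at some other resource. So each of the three selects $t$ exactly when its predecessor does not. This is impossible on a cycle of length three.

Suppose instead that the bulk plays $o$. The agents of $B$ were displaced to $t$ under $b$, so none of them is now at $t$. Each of the three therefore receives at least $p_t(\ell+1)\ge p_t(\kappa)>\lambda$ at $t$, and at most $\lambda$ elsewhere. The gadget is in equilibrium when all three select $t$. ∎

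### Proof of Theorem VI.1

It suffices to prove each bound with $O(\varepsilon)$ in place of $\varepsilon$, for $\varepsilon\le1/5$. Each example has one type per resource and $k$ agents per type, and all resources are available to all agents. An agent is *at home* at the resource of its own type, and is a *visitor* elsewhere. We write $W_r(p,q)$ for the welfare with $p$ home agents and $q$ visitors. In each example, sending everyone home yields welfare at least $n$.

*Statement 1.* Take two resources and an even $k\ge1/\varepsilon$. Let $\chi$ equal 1 on $[0,\frac12]$, decrease linearly to 0 on $[\frac12,\frac12+\varepsilon]$, and vanish afterwards. Put $\psi(q)=\sum_{j=0}^{q-1}\chi(j/k)$ and $h(p)=p-p^2/(2k)$. Define
$$W_r(p,q)=p+\Big(1+3\varepsilon-\frac pk\Big)\psi(q)+\varepsilon\big(h(p)+h(q)\big)+\xi q.$$
Choose $\xi\in[0,\varepsilon]$ to avoid the finitely many ties, so that A2 holds.

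All marginal values lie in $[0,2]$. The drop in A3 equals $\varepsilon/k$ for two home agents. It lies in $[0,1/k]$ for a home agent and a visitor, and in $[\varepsilon/k,\ \varepsilon/k+2/(\varepsilon k)]$ for two visitors. So $W_r$ is monotone and submodular, and A3 holds with $\delta=\varepsilon/k$ and $\kappa=\lceil3/\varepsilon^2\rceil$.

Consider an equilibrium of an acyclic network. We claim that some type has at least $k/2$ visitors. This is clear if nobody is at home. Otherwise, take the first agent in a topological order that is at home. Its utility is at most $1+\varepsilon$, and it observes only visitors. If fewer than $k/2$ agents of its type were visiting, it would receive at least $1+3\varepsilon$ by visiting. This proves the claim.

Let the two types have $q_1\ge k/2$ and $q_2$ visitors. We have $\psi(q)\le q$ and $\psi(q)\le\min\{q,k/2\}+2\varepsilon k$. The welfare is therefore at most
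$$\Big[k-q_1+\frac{q_1}k\min\{q_2,k/2\}\Big]+\Big[k-\frac{q_2}2\Big]+14\varepsilon k.$$
The first bracket decreases in $q_1$, so it is at most $k/2+q_2/2$. The total is at most $3k/2+14\varepsilon k$, while $\mathrm{OPT}\ge2k$.

*Statement 2.* Fix $m>1+2/\varepsilon$, take $k>2/\varepsilon$, and put $\theta=1-1/k$. Define
$$W_r(p,q)=k\big[1-(1-p/k)\theta^q\big]+\varepsilon_rq.$$
The marginal value is $\theta^q$ for a home agent and $(1-p/k)\theta^q+\varepsilon_r$ for a visitor, so $W_r$ is monotone and submodular. Choose distinct $\varepsilon_r\in[\varepsilon,2\varepsilon]$ so close together that, when nobody is at home, they only break ties between equally loaded resources.

Fix an order and an equilibrium, and suppose that some agent is at home. Take the first such agent. When it acts, let $q$ be the load of its home and let $q'$ be the least load elsewhere. Its choice implies
$$\varepsilon\le\theta^q-\theta^{q'}\le(q'-q)/k.$$
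Every earlier agent chose a least loaded resource other than its own home. Each of the other $m-1$ resources received at least $q'-q-1$ visitors while its load already exceeded $q$. These visitors must have the type of the agent under consideration, since any other type would have preferred that agent's home. Hence $(m-1)(\varepsilon k-1)\le k$, contrary to the choice of $m$ and $k$.

So all agents visit. By concavity the welfare is at most $mk(1-\theta^k+2\varepsilon)$, and $\theta^k\to1/e$.

*Statement 3.* Take two resources with $W_r(p,q)=p+(\frac12+\varepsilon)q-pq/(2k)$. If all agents visit, each receives $\frac12+\varepsilon$ and would receive $\frac12$ at home. This is an equilibrium with welfare $(\frac12+\varepsilon)n$. ∎

### Proof of Proposition VI.2

Assume $\varepsilon<1/3$, and let $(v_1,v_2,v_3)=(1,1,2)$. Two resources $X$ and $Y$ are available to all agents, with
$$W_X(S)=\min\Big\{2,\sum_{i\in S}v_i\Big\}+\varepsilon|S\cap\{3\}|,\qquad W_Y(S)=\max_{i\in S}v_i+\varepsilon|S\cap\{1,2\}|.$$
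The empty maximum is 0. Both functions are monotone and submodular, and A1 holds. The profile $(X,X,Y)$ has welfare 4, and every other profile has welfare at most $3+3\varepsilon$. It therefore suffices to show that $(X,X,Y)$ is never the only equilibrium.

If it is an equilibrium, then agents 1 and 2 both observe agent 3. Otherwise one of them would receive $1+\varepsilon>1$ by moving to $Y$.

Now consider the profile $(Y,Y,X)$. Agents 1 and 2 receive at least $\varepsilon$, and would receive 0 at $X$. Agent 3 receives $2+\varepsilon$, and would receive at most 2 at $Y$. So this profile is also an equilibrium. ∎
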